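# NON-NEGATIVE SPARSE SOLUTIONS OF SOME VANDERMONDE AND FOURIER SYSTEMS WITH CORRUPTED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuchs proved that a non-negative vector with $q$ nonzero components is determined by $2q+1$ Vandermonde or real Fourier observations and can be found by a linear program. We extend this to the case where $k$ of the $n$ observations, at unknown positions, are arbitrarily wrong. On fine grids, the efficient worst-case decoders known to us need of the order of $qk$ observations.

For Vandermonde matrices with nonzero real nodes, $n\ge 2q+4k+1$ guarantees uniqueness. For a regular $m$-point grid in $[-1,1)$ with $0$ removed, polynomially many linear programs recover the vector when $n\ge C(q+k+\log^2m)$. For real Fourier matrices whose frequencies avoid an interval of length $\theta$, the same holds when $n\ge C_\theta(q+k)$. Without such a gap, an additive bound is false in general. No separation or randomness is assumed.

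## 1. INTRODUCTION

Let $A$ be an $(n,m)$-matrix with distinct columns and rows numbered $t=0,\dots,n-1$. It is a Vandermonde matrix if $A_{tj}=\alpha_j^t$ with $\alpha_j$ real, and a real Fourier matrix if $A_{tj}=\cos t\omega_j$ with $\omega_j\in[0,\pi]$. The main theorem of [1] says that, in both cases, a vector $x_o\ge0$ with $\|x_o\|_0\le q$ is the only non-negative solution of $Ax=Ax_o$ when $n\ge2q+1$. This fact has been related to neighborly polytopes [2], extended to measures and Chebyshev systems [3], and made stable under small noise [4].

We study gross errors. Throughout, $q\ge1$, $k\ge0$ and

$$b=Ax_o+w,\qquad x_o\ge0,\qquad \|x_o\|_0\le q,\qquad \|w\|_0\le k. \tag{1}$$

The support $E$ of $w$ and its values are arbitrary. The decoder knows $A$, $b$, $q$ and $k$.

The closest earlier work concerns sparse interpolation with errors, where the weights may have either sign. Comer, Kaltofen and Pernet [5] decode from $2q(2k+1)$ observations by running Prony's method on blocks. The list decoders of [6, 7] lower this count but keep its product form. For positive nodes, Kaltofen and Pernet [6] deduce from Descartes' rule that $2q+2k$ observations give uniqueness, without an efficient decoder.

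In the Fourier case, convex demixing reaches an additive count up to logarithms for separated frequencies, random error positions and random phases [8]. Frequencies that lie on the $n$-point DFT grid and avoid a band can be decoded algebraically [9], but this relies on an orthogonality that is lost on finer grids.

We obtain additive bounds for (1) in the worst case. Section 2 gives a decoder and conditions for its success. Section 3 verifies them for nonzero Vandermonde nodes, at a cost that depends on the ratio of the extreme moduli. Section 4 verifies them for Fourier matrices with a gap. Section 5 gives a uniqueness bound for nonzero nodes that reduces to the bound of [1] when $k=0$.

## 2. CONDITIONS FOR DECODING BY LINEAR PROGRAMS

Fix row weights $h_t>0$ and put $H=\operatorname{diag}(h_t)$. A *filter* at row $t$ consists of integers $\ell_t,s_t\ge0$ and reals $g_{t,a}$, $|a|\le\ell_t$, such that $g_{t,0}=1$ and every $|t+a|$ is a row index. For a polynomial $p(y)$ and a vector $v$, set

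$$\mu_t(p,v)=\sum_{|a|\le\ell_t}g_{t,a}\,p(a/\ell_t)\,v_{|t+a|}.$$

The *trivial filter* has $\ell_t=s_t=0$ and $\mu_t(p,v)=p(0)v_t$. Write $\|p\|_1$ for the sum of the moduli of the coefficients of $p$, and put

$$B_t=\binom{2\ell_t+s_t}{s_t},\qquad c_t=B_t\sum_a|g_{t,a}|,\qquad \|v\|_*=\max_t|v_t|/c_t.$$

We need two conditions at every row $t$.

**(C1)** At most $s_t$ offsets $a\ne0$ with $|a|\le\ell_t$ satisfy $|t+a|\in E$.

**(C2)** For every $f=HA(x_o-x)$ with $x\ge0$, and every $0\le i\le2s_t$,
$$|\mu_t(y^i,f)|\le\|f\|_*/(16B_t^2).$$

The decoder starts from $T=\emptyset$ and performs at most $k+1$ rounds.

1. Minimize $\max_{t\notin T}h_t|(b-Ax)_t|$ over $x\ge0$. If the minimum is zero, output $x$. Otherwise put $v=H(b-Ax)$.
2. For each $t\notin T$, minimize $\max_{1\le i\le s_t}|\mu_t(y^iu,v)|$ over polynomials with $\deg u\le s_t$, $u(0)=1$ and $\|u\|_1\le B_t$. Put $\hat w_t=\mu_t(u,v)$.
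3. Add to $T$ an index $t\notin T$ that maximizes $|\hat w_t|$.

One run solves at most $(k+1)(n+1)$ linear programs, each with $O(m+n)$ variables and constraints. The polynomial $u$ is an approximate form of the error locator of Prony and of Reed–Solomon decoding.

**Lemma 1:** Assume $n\ge2q+1$, (C1) and (C2). Then $x_o$ is the only $x\ge0$ for which $Ax$ and $Ax_o$ agree outside $E$, and the decoder outputs $x_o$.

*Proof:* Fix $t$ and let $u_*(y)=\prod(1-\ell_ty/a)$, the product being over the offsets in (C1). If $s'$ of them are positive and $s''$ negative, then
$$\|u_*\|_1\le\binom{\ell_t+s'}{s'}\binom{\ell_t+s''}{s''}\le B_t.$$
For $f$ as in (C2), the difference $\mu_t(u_*,f)-f_t$ involves only rows outside $E$. Hence $|f_t|\le c_t\max_{j\notin E}|f_j|+\|f\|_*/16$. Since $c_t\ge1$,

$$\|f\|_*\le2\max_{j\notin E}|f_j|. \tag{2}$$

If $f$ vanishes outside $E$, then $f=0$, and $x=x_o$ by [1]. This proves the first claim.

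Suppose that a round starts with $T\subseteq E$, and let $W=\max_{t\notin T}h_t|w_t|$. The minimum in step 1 is at most $W$, because $x_o$ is feasible. If it is zero, the output is $x_o$ by the first claim. Otherwise $W>0$ and $v=f+Hw$, where $\|f\|_*\le2W$ by (2).

Put $\eta=W/(8B_t^2)$. For every multiple $p$ of $u_*$ of degree at most $2s_t$, (C2) gives
$$|\mu_t(p,v)-p(0)h_tw_t|\le\eta\|p\|_1 .$$
Thus $u_*$ is feasible in step 2 with cost at most $B_t\eta$. For the minimizer $u$, expanding $u_*$ gives $|\mu_t(uu_*,v)-\mu_t(u,v)|\le B_t^2\eta$. Taking $p=uu_*$ above then yields
$$|\hat w_t-h_tw_t|\le2B_t^2\eta=W/4 .$$
So $|\hat w_t|\le W/4$ outside $E$, whereas the largest $|\hat w_t|$ is at least $3W/4$. Step 3 therefore adds an element of $E$, which can happen at most $k$ times. □

Below we verify (C2) with $32$ in place of $16$, and all $c_t$ are $2^{O(n)}$. Rounding the weights to relative precision $2^{-Cn}$ and the filters to absolute precision $2^{-Cn}$, with $C$ large, therefore preserves (C2). Only the set $T$ passes from one round to the next. Consequently a run takes polynomial time when $A$ and $b$ are rational.

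## 3. THE VANDERMONDE MATRIX CASE

### 3.1. Sufficient condition for recovery

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $A$ be a Vandermonde matrix with distinct nonzero real nodes, let $R=\max|\alpha_j|/\min|\alpha_j|$, and let $b$ satisfy (1).

(a) If $n\ge C\,(q+k+\log^2(2R))$, then $x_o$ is recovered by at most $(2R)^C$ runs of the decoder.

(b) If $n\ge C\,(q+k+\log(2R))\log(2R)$, then one run suffices.

*Proof:* We share the rows among the scales $|\alpha|\approx e^j$, giving more rows to scales that meet many support nodes or many errors.

Rescaling all nodes only rescales the rows. We may thus assume $3\le\log|\alpha_j|\le L-3$, where $L=\lceil\log R\rceil+6$. The constants $C_0,C_1$ below are absolute. We then fix a small $\delta>0$ and put $\kappa=8\delta^2$, then a small $\varepsilon>0$, and finally $C$.

**Step 1: weights.** An *allocation* is a sequence of positive integers $n_0,\dots,n_L$ with consecutive ratios in $[1/3,3]$ and $D=2\sum n_j<n$. We use only the rows $0,\dots,D$. Put $t_j=2\sum_{i<j}n_i$ and

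$$\Phi(\lambda)=\sum_jn_j\log(e^{2\lambda}+e^{2j}),\qquad N(\lambda)=\Phi''(\lambda)=\sum_j\frac{n_j}{\cosh^2(\lambda-j)},\qquad h_t=\inf_\lambda e^{\Phi(\lambda)-t\lambda}.$$

The derivative $\Phi'=\sum n_j(1+\tanh(\lambda-j))$ increases from $0$ to $D$. Termwise, $|N'|\le2N$ and $N\le2\min(\Phi',D-\Phi')$. Since $3<e^2$, summing geometric series gives a constant $C_0\ge4$ such that

$$N(\lambda)\ge n_j/3,\qquad N(\lambda)+|\Phi'(\lambda)-t_j|\le C_0n_j\qquad(0\le\lambda\le L,\ j=\lfloor\lambda\rfloor). \tag{3}$$

Let $X_t(\lambda)=\Phi(\lambda)-t\lambda-\log h_t\ge0$. Let $\lambda_t$ minimize $X_t$ on $[0,L]$, and put $N_t=N(\lambda_t)$. For $\lambda\in[0,L]$, Taylor's formula gives $X_t(\lambda)\ge\int_{\lambda_t}^\lambda(\lambda-s)N(s)\,ds$. Restrict this integral to a segment of length at most one at either end, where $N$ varies by a factor of at most $e^2$. With $d=|\lambda-\lambda_t|$ we obtain

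$$X_t(\lambda)\ge N_t\min(d,d^2)/15,\qquad N(\lambda)\le15\,(N_t+X_t(\lambda)). \tag{4}$$

**Step 2: a good allocation.** Let $q_j$ count the support nodes of $x_o$ with $\lfloor\log|\alpha|\rfloor=j$. Call an allocation *good* if, for every $j$:

- $\varepsilon n_j\ge\max(q_j,\log n)$;
- at most $2\varepsilon n_j$ elements of $E$ lie within distance $C_0n_j$ of $t_j$.

Under either hypothesis, $n/(L\log n)$ is as large as we wish. In case (b), the constant allocation $n_j=\lfloor(n-1)/(2L+2)\rfloor$ is good.

In case (a), put $\Delta=\lfloor n/(60(L+1))\rfloor$ and, for real $t$,
$$Q_j=\frac1\varepsilon\sum_i(2/3)^{|i-j|}q_i,\qquad Y(t)=\max_{\rho\ge0}\Big(\frac{|E\cap[t-\rho,t+\rho]|}{\varepsilon}-\frac{\rho}{C_0}\Big).$$
The function $Y$ is non-negative and $1/C_0$-Lipschitz. By the Vitali covering lemma, $\{Y>0\}$ has measure at most $6C_0k/\varepsilon$. Define successively
$$n_j=\Delta\big(6+\lceil\max(Q_j,Y(t_j))/\Delta\rceil\big).$$
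From $j$ to $j+1$, both $Q_j$ and $Y(t_j)$ change by at most $n_j/2$. Hence $|n_{j+1}-n_j|\le n_j/2+\Delta\le2n_j/3$.

If $Y(t_j)\ge n_j/2$, then $Y>0$ on $[t_j,t_j+2n_j)$. Otherwise $n_j\le14\Delta+2Q_j$. Since $\sum Q_j\le5q/\varepsilon$,
$$D\le28\Delta(L+1)+(20q+6C_0k)/\varepsilon<n .$$
So this is an allocation, and it is good because $n_j\ge\max(6\Delta,Q_j,Y(t_j))$.

The decoder does not know it. However, at most $2^{n/(2\Delta)}=2^{O(L)}$ allocations consist of multiples of $\Delta$. We try them all and accept an output $x$ if $\|b-Ax\|_0\le k$. By Theorem 3, which is proved independently in Section 5, only $x_o$ can be accepted.

It remains to verify (C1) and (C2) for a good allocation.

**Step 3: filters.** Use the trivial filter if $\lambda_t\in\{0,L\}$, and the filter below if $\lambda_t\in[1,L-1]$. In between, either choice works.

Choose an even $\ell=\ell_t\in[0.9\delta N_t,\delta N_t]$ and an integer $s_t\in[6\varepsilon N_t,7\varepsilon N_t]$. Let $G(\zeta)=\sum_a\gamma_ae^{a\zeta}$ be the multiple of $\sinh^\ell\zeta$ with $\gamma_0=1$. Only even $a$ occur, $|\gamma_a|\le1$, and $|G(\zeta)|\le(\ell+1)|\sinh\zeta|^\ell$. Set
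$$g_{t,a}=\gamma_ae^{-a\lambda_t}h_t/h_{t+a}.$$
Here $\Phi'(\lambda_t)=t$, so the rows $t+a$ lie in $(0,D)$. Condition (C1) follows from (3) and goodness.

As a function of real $\tau=\Phi'(\lambda)$, the quantity $-\log h_\tau$ has first derivative $\lambda$ and second derivative $1/N(\lambda)$. Moreover $N(\lambda)$ is $2$-Lipschitz in $\tau$. Hence $|g_{t,a}|\le e^{a^2/N_t}\le e^{\delta^2N_t}$.

Also $\log n\le3\varepsilon N_t$ and $\log B_t=O(\varepsilon\log(1/\varepsilon))N_t$. For small $\varepsilon$, every row therefore satisfies

$$nB_t\le e^{\delta^2N_t},\qquad c_t\le e^{\kappa N_t/4}. \tag{5}$$

**Step 4: a non-negative polynomial.** As in [1], we use a polynomial that is non-negative and vanishes on the support. We also need to control its size.

Write $y_j=z^2e^{-2j}$. For a support node $\alpha$ with $j=\lfloor\log|\alpha|\rfloor$, put $\beta=\alpha^2e^{-2j}\in[1,e^2]$. Define
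$$U_j=\frac{1+y_j^2}{(1+y_j)^2},\qquad V_\alpha=\frac{(y_j-\beta)^2(y_j+1/\beta)^2}{(1+y_j)^4},$$
$$P(z)=\prod_j(z^2+e^{2j})^{n_j}\,U_j^{\lceil\kappa n_j\rceil}\ \prod_\alpha V_\alpha .$$
Since $2\lceil\kappa n_j\rceil+4q_j\le n_j$, this is a polynomial of degree $D$. It is non-negative on the real line and zero at the support nodes.

From now on $\lambda=\log|z|$ and $\chi_j=\cosh^{-2}(\lambda-j)=4|y_j|/(1+|y_j|)^2$. Cancel the denominators in $P$ and apply the triangle inequality to each factor. Relative to $e^{\Phi(\lambda)}$, each $U_j$ contributes $1-\chi_j/2$, and each $V_\alpha$ contributes $(1+(\beta+1/\beta-2)\chi_j/4)^2\le e^{3\chi_j}$. Since $q_j\le\varepsilon n_j$,

$$|P(z)|\le e^{\Phi(\lambda)-\kappa N(\lambda)/4}\qquad(z\ne0). \tag{6}$$

For $r=1,2$, let $\Gamma_r$ be the boundary of
$$\Omega_r=\{\pm e^{\lambda+\mathrm i\vartheta}:\ 3-r\delta\le\lambda\le L-3+r\delta,\ |\vartheta|\le r\delta\}.$$
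On these contours,
$$|1+y_j|^2=(1+|y_j|)^2(1-\chi_j\sin^2\vartheta),\qquad |U_j|\ge1-\frac{\chi_j}{2\cos^2\vartheta}.$$
We also have $|V_\alpha|\ge e^{-C_\delta\chi_j}$ there. Indeed, the contours stay at logarithmic distance at least $\delta$ from the zeros of $V_\alpha$, and $\log|V_\alpha|=O(\chi_j)$ as $y_j\to0$ or $\infty$, uniformly in $\beta$. Using $\vartheta^2\le\kappa$ and taking $C_\delta\varepsilon\le\kappa$, we get an absolute $C_1\ge1$ with

$$|P(z)|\ge e^{\Phi(\lambda)-C_1\kappa N(\lambda)}\qquad(z\in\Gamma_1\cup\Gamma_2). \tag{7}$$

**Step 5: use of the sign constraint.** Let $\nu=x_o-x$ with $x\ge0$, and $f=HA\nu$. For a polynomial $\varphi$ put
$$\Theta=\sup_{z\in\Omega_2}|\varphi(z)|\,e^{-\Phi(\lambda)+C_1\kappa N(\lambda)}.$$
With $C_\delta$ denoting constants that depend only on $\delta$, we claim that

$$\Big|\sum_j\nu_j\varphi(\alpha_j)\Big|\le C_\delta\,Ln\,\Theta\,\|f\|_*. \tag{8}$$

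The argument adapts Markov's classical bound for an interpolation remainder; see [10]. The only zeros of $P$ in $\Omega_2$ are the support nodes and their opposites. Let $J$ be $P$ times the sum of the principal parts of $\varphi/P$ at these points. It is a polynomial of degree less than $D$. For $z\notin\Gamma_r$, Cauchy's formula gives
$$J(z)=\varphi(z)\mathbf 1_{\Omega_r}(z)-\frac{P(z)}{2\pi\mathrm i}\oint_{\Gamma_r}\frac{\varphi(\xi)\,d\xi}{P(\xi)(\xi-z)}.$$

For each $z$, at least one of the two contours satisfies $|\xi-z|\ge|\xi|/C_\delta$ throughout. Also $\oint|d\xi|/|\xi|=O(L)$. By (7), the integral over that contour has modulus at most $C_\delta L\Theta$. With (6), this gives
$$|J(z)|\le C_\delta L\Theta\,e^{\Phi(\lambda)-\kappa N(\lambda)/4},\qquad |\varphi(\alpha_j)-J(\alpha_j)|\le C_\delta L\Theta\,P(\alpha_j).$$

By Cauchy's inequality, the coefficient of $z^t$ in a polynomial obeying (6) has modulus at most $h_t/c_t$. For a non-trivial filter, use the radius $e^{\lambda_t}$ and (5). For a trivial one, $c_t=1$ and we take the infimum over all radii. Consequently
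$$\Big|\sum\nu_jP(\alpha_j)\Big|\le n\|f\|_*,\qquad \Big|\sum\nu_jJ(\alpha_j)\Big|\le C_\delta L\Theta\,n\|f\|_* .$$
All the terms $\nu_jP(\alpha_j)$ are $\le0$, so the first estimate also bounds $\sum|\nu_j|P(\alpha_j)$. This proves (8).

**Step 6: proof of (C2).** We have $\mu_t(y^i,f)=\sum\nu_j\varphi(\alpha_j)$ with
$$\varphi(z)=h_tz^t\sum_a\gamma_a(a/\ell)^i(ze^{-\lambda_t})^a,$$
or $\varphi=h_tz^t$ for a trivial filter. Write $z=\pm e^{\lambda_t+\zeta}\in\Omega_2$ and $d=|\operatorname{Re}\zeta|$. Then $|\varphi(z)|=e^{\Phi(\lambda)-X_t(\lambda)}Z$, where $Z=\ell^{-i}|G^{(i)}(\zeta)|$, or $Z=1$ for a trivial filter. Taking $15C_1\kappa\le1/2$, we get from (4)
$$\Theta\le e^{15C_1\kappa N_t}\sup_{\Omega_2}Ze^{-X_t(\lambda)/2}.$$

For a non-trivial filter $i\le2s_t\le\ell/8$, so Cauchy's inequality gives $Z\le n\max_{|\zeta'-\zeta|\le1/8}|\sinh\zeta'|^\ell$. There are three cases.

- The filter is trivial. Then $d\ge1$ and $X_t/2\ge N_t/30$.
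- It is non-trivial and $d\le1/8$. Then $|\zeta'|\le3/8$ and $Z\le n2^{-\ell}$.
- It is non-trivial and $d>1/8$. Then $Z\le ne^{2d\ell}$ and $X_t/2\ge N_td/240$.

For small $\delta$, each case gives $Ze^{-X_t/2}\le ne^{-\delta N_t/2}$. Since $\kappa=8\delta^2$, it follows that $\Theta\le ne^{-\delta N_t/4}$. By (8), (5) and $L\le n$,
$$B_t^2|\mu_t(y^i,f)|\le C_\delta\,e^{(3\delta^2-\delta/4)N_t}\|f\|_*\le\|f\|_*/32,$$
because $N_t\ge1/(3\varepsilon)$. Finally $D\ge2q$, so Lemma 1 applies. □

### 3.2. Comments

• On the grid $-1+2j/m$, $0\le j<m$, with $0$ removed, $R\le m$. Part (a) then gives polynomial-time recovery from $O(q+k+\log^2m)$ rational observations. For nodes in a fixed interval such as $[1/2,1]$, one run and $O(q+k)$ observations suffice, however fine the grid.

• The node $0$ must be excluded when $k\ge1$, since its weight cannot be told from an error in row $0$.

## 4. THE REAL FOURIER MATRIX CASE

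### 4.1. Sufficient condition for recovery

**Theorem 2:** For each $\theta\in(0,\pi)$ there is a constant $C_\theta$ with the following property. Let $A$ be a real Fourier matrix whose frequencies avoid an open subinterval of $[0,\pi]$ of length $\theta$. If $b$ satisfies (1) and $n\ge C_\theta(q+k)$, then $x_o$ is the only $x\ge0$ with $\|b-Ax\|_0\le k$, and one run of the decoder finds it.

*Proof:* Let $\omega_*$ be the center of the interval and $K$ its complement in $[0,\pi]$. The function
$$p(\omega)=1-(\cos\omega-\cos\omega_*)^2/4$$
takes values in $[0,1]$. It equals $1$ at $\omega_*$ and is at most $1-2\gamma$ on $K$, where $\gamma>0$ depends only on $\theta$. Choose $0<\rho\le\gamma/40$, also depending only on $\theta$, such that $|p|\le1-\gamma$ within complex distance $2\rho$ of $\pm K$.

Choose an even $\ell\in[n/5,n/4]$, and let $G(\omega)=\sum_{|a|\le\ell}\gamma_ae^{\mathrm ia\omega}$ be the multiple of $p^{\ell/2}$ with $\gamma_0=1$. Since $G\ge0$, we have $|\gamma_a|\le1$. Hence $G=G(\omega_*)p^{\ell/2}$ with $G(\omega_*)\le n$.

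Take $h_t=e^{-\gamma t/4}$. For $t>n/2$ use the trivial filter. For $t\le n/2$ take
$$\ell_t=\ell,\qquad s_t=2k,\qquad g_{t,a}=\gamma_ah_t/h_{|t+a|}.$$
Then (C1) holds, and $c_t\le nBe^{\gamma\ell/4}$ with $B=\binom{2\ell+2k}{2k}$.

Let $\nu=x_o-x$ with $x\ge0$, $f=HA\nu$ and $z_j=\cos\omega_j$. Let $\Gamma$ bound the $\rho'$-neighborhood of $\cos K$. We choose $0<\rho'\le1$, depending only on $\rho$, so that each point of $\Gamma$ is the cosine of a point within distance $\rho$ of $K$. The length of $\Gamma$ is bounded by an absolute constant.

Let $Q$ be the monic polynomial whose roots are the $z_j$ in the support of $x_o$. For $z\in\Gamma$,
$$Q(z)^2\sum_j\frac{\nu_j}{z-z_j}=\sum_j\nu_j\frac{Q(z)^2-Q(z_j)^2}{z-z_j}+\sum_j\frac{\nu_jQ(z_j)^2}{z-z_j}.$$
The terms $\nu_jQ(z_j)^2$ are all $\le0$, so the last sum has modulus at most $|\sum\nu_jQ(z_j)^2|/\rho'$.

The polynomials $Q(y)^2$ and $(Q(z)^2-Q(y)^2)/(z-y)$ have degree at most $2q$ in $y$ and modulus $2^{O(q)}$ on $[-1,1]$. Their Chebyshev coefficients are therefore $2^{O(q)}$. Also $|Q(z)|\ge\rho'^{\,q}$ on $\Gamma$. Cauchy's formula now gives a constant $M=M(\theta)$ such that, for every polynomial $\varphi$,

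$$\Big|\sum_j\nu_j\varphi(z_j)\Big|\le M^q\max_\Gamma|\varphi|\,\max_{t\le2q}|f_t|\le M^q\,nBe^{\gamma\ell/4}\,\|f\|_*\max_\Gamma|\varphi|. \tag{9}$$

For $t\le n/2$, the quantity $\mu_t(y^i,f)$ corresponds to
$$\varphi(\cos\omega)=h_t\sum_a\gamma_a(a/\ell)^i\cos(t+a)\omega .$$
Since $i\le4k\le\rho\ell$, Cauchy's inequality on discs of radius $\rho$ bounds $\ell^{-i}|G^{(i)}|$ by $n(1-\gamma)^{\ell/2}$ within distance $\rho$ of $\pm K$. Thus $\max_\Gamma|\varphi|\le ne^{n\rho-\gamma\ell/2}$.

For $t>n/2$, we have $\varphi(\cos\omega)=h_t\cos t\omega$ and $\max_\Gamma|\varphi|\le e^{n\rho-\gamma n/8}$.

In both cases (9) yields
$$B_t^2|\mu_t(y^i,f)|\le M^qn^2B^3e^{-\gamma n/40}\|f\|_* .$$
As $(q+k)/n\to0$, we have $\log(M^qn^2B^3)=o(n)$. The factor on the right is therefore at most $1/32$ when $C_\theta$ is large, and Lemma 1 gives recovery. Its first claim, applied with $2k$ in place of $k$, gives uniqueness. □

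### 4.2. Comments

• The gap cannot simply be dropped. This follows from the familiar Dirac comb example [11]. Let $x^{(r)}$ put weight $1/r$ on each frequency $(2j+1)\pi/(2r)$, $0\le j<r$. Its observation is $1$ at $t=0$ and vanishes unless $2r$ divides $t$.

For even $q$, the observations of $x^{(q/2)}$ and $x^{(q)}$ thus differ only at positive multiples of $q$. If $n\le q(2k+1)$, there are at most $2k$ such rows, and some $b$ lies within $k$ errors of both. No decoder can then succeed on a grid containing these frequencies.

• Using an empty band to locate errors goes back to [9]. Off the DFT grid the signal leaks into that band, and the leakage can hide arbitrarily small errors. Step 1 of the decoder makes the leakage proportional to the largest error not yet found. This is why the number of rounds does not depend on any magnitudes.

## 5. REMARKS ON THE UNIQUENESS OF THE SOLUTION

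For Vandermonde matrices, uniqueness alone holds with explicit constants and without dependence on $R$.

**Theorem 3:** Let $A$ be a Vandermonde matrix with distinct nonzero real nodes, and let $b$ satisfy (1). If $n\ge2q+4k+1$, then $x_o$ is the only $x\ge0$ with $\|b-Ax\|_0\le k$.

*Proof:* We use Descartes' rule for exponential sums [12, Part V]: a nonzero sum $\sum a_j\beta_j^t$, with increasing $\beta_j>0$, has at most as many real zeros, with multiplicity, as $(a_j)$ has sign changes.

Suppose $\nu=x-x_o\ne0$. It has at most $q$ negative entries, and $A\nu$ vanishes outside a set $T$ of at most $2k$ rows. Write $(A\nu)_t=f_+(t)+(-1)^tf_-(t)$, where
$$f_\pm(t)=\sum_{\pm\alpha_j>0}\nu_j|\alpha_j|^t.$$
The two coefficient sequences have at most $2q$ sign changes in total. If one sum were identically zero, the other would have at least $n-2k>2q$ zeros, which is impossible. So $F=f_+f_-$ is nonzero and has $r\le2q$ real zeros.

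At every row $t\notin T$, we have $(-1)^tF(t)=-f_+(t)^2\le0$. Choose greedily rows $\tau_0<\dots<\tau_{2q}$ outside $T$ with $\tau_i\equiv i\pmod2$. Each element of $T$ delays the choice by at most two rows, so $\tau_{2q}\le2q+4k<n$. Thus $(-1)^iF(\tau_i)\le0$ for all $i$.

The function $F$ has everywhere the sign of a polynomial of degree $r$. Such a polynomial cannot alternate weakly at $r+2$ points, since its vanishing divided difference would force it to be zero at all of them. Hence $r=2q$.

Every negative entry of $\nu$ then accounts for two sign changes, so both coefficient sequences begin with a positive entry. Therefore $F>0$ near $-\infty$. This adds a $(2q+2)$-nd point of weak alternation, a contradiction. □

For even $q$ the bound is sharp on any grid containing $q+1$ pairs $\pm\beta_j$. Give opposite nodes equal weights $\nu_j$, chosen to annihilate the rows $0,2,\dots,2q-2$. These weights alternate in sign, so we can arrange that exactly $q$ nodes carry negative weights. All odd rows vanish as well. When $n=2q+4k$, the observations of the positive and negative parts of $\nu$ differ in at most $2k$ rows, and uniqueness fails.

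The order $q+k$ is necessary for either matrix whenever $m\ge2q$. Any $2q$ columns carry an alternating vector that annihilates the first $2q-1$ rows. Its positive and negative parts are $q$-sparse and can be confused under (1) if $n<2q+2k$.

## 6. CONCLUSIONS

The recovery theorem of [1] survives a constant fraction of arbitrarily corrupted observations, with sparsity still proportional to $n$ and with decoding by linear programs. This holds for real Fourier matrices with a fixed gap, and for Vandermonde matrices with nonzero nodes once $n\ge C\log^2(2R)$, at a cost polynomial in $R$ and in the size of the data.

The constants in Theorems 1 and 2 are large and have not been optimized, and the decoder relies on $x_o\ge0$. We have not obtained efficient decoding at the threshold of Theorem 3, nor an additive decoding bound free of $R$.
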